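\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\Err}{{\rm Err}}
\newcommand{\sgn}{{\rm sgn}\,}

\title{Diffusion estimation from multiscale data: the limits of variation estimates.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a functional like the total $p$-variation can estimate the homogenized diffusion coefficient of a multiscale Ornstein-Uhlenbeck process. The fast variable is stationary, the slow one is observed continuously on $[0,T]$, and $n=T/\epsilon^2$ is large, where $\epsilon$ is the scale separation variable. We consider all convex functionals of the path, of polynomial growth, that are invariant under reparametrization of time. If $\epsilon$ is known to relative accuracy $\delta\in[n^{-1/2},1/2]$, we prove that the smallest worst-case $L_2$-error in this class is of exact order $\delta^{1/2}n^{-1/4}$. Without invariance it is of exact order $\delta^{1/5}n^{-2/5}$. Thus, for fixed $T$ and $\epsilon$ known up to a factor of two, the best variation estimate has error of order $\epsilon^{1/2}$. This is worse than the order $\epsilon^{2/3}$ of subsampling, and it rules out the order $\epsilon$ stated earlier for the total $2$-variation. The optimal rate is attained by the largest sum of $k$ absolute increments. We also determine the logarithmic factor that such estimates lose when they must work over a wide range of $\epsilon$.
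\end{abstract}

\bigskip
{\bf AMS subject classifications:} 62M05, 62C20, 60G15, 60G17.

\section{Introduction}

A coarse-grained diffusion describes a multiscale system only at large scales, while the data to which it is fitted contain every scale. This matters most when we estimate the diffusion coefficient of a homogenization limit. The observed path may be differentiable, in which case its quadratic variation vanishes whatever the coefficient is. The usual remedy is to subsample the data \cite{PS}, at a step that depends on the scale separation variable $\epsilon$.

Papavasiliou \cite{P} proposed to avoid the choice of a step by taking a supremum over all partitions, that is, by using the total $p$-variation. For a multiscale Ornstein-Uhlenbeck process observed on $[0,T]$, it is stated in \cite{P} that the resulting estimates have $L_2$-error of order $n^{-1/2}$, where $n=T/\epsilon^2$, and that for $p=2$ they need no knowledge of $\epsilon$. Optimal subsampling only gives $n^{-1/3}$. The proposal has many natural variants: we could replace the $p$-th power by another convex function, discard small increments, restrict the number of points, or take maxima and positive combinations of such quantities. All of these are convex in the path, and all are unchanged when the path is run at a different speed. Here we determine how accurate an estimate with these two properties can be.

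We work with the model of \cite{P}, with a stationary fast variable, and with functionals of polynomial growth. Our main result is that, when $\epsilon$ is known up to a factor of two, the best possible $L_2$-error is of order $n^{-1/4}$. So the comparison made in \cite{P} has to be reversed: subsampling is more accurate than every estimate in the class. The rate $n^{-1/2}$ is possible in the class only if $\epsilon$ is already known to relative accuracy ${\mathcal O}(n^{-1/2})$. Moreover, no single functional in the class is $L_2$-consistent as $\epsilon\rightarrow 0$, so the statement of \cite{P} for $p=2$ does not hold. The idea of taking a supremum can nevertheless be made to work. The supremum over partitions with $k$ intervals attains the rate $n^{-1/4}$, and it does so also when the fast variable is a smooth autonomous elliptic diffusion on a torus.

The main new step is a random time change. An invariant functional cannot tell whether the sampling times have been moved towards favorable values of the fast fluctuations. If it is also convex, it must profit from these fluctuations, and so its mean depends on $\epsilon$. We show that the smaller its variance is, the stronger this dependence has to be.

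Section \ref{review} recalls the model, the earlier work and the facts that we use without proof. Section \ref{main} contains the lower bounds and the estimates that attain them. It ends with the case where even the order of magnitude of $\epsilon$ is unknown.

\section{Estimates of the homogenized coefficient: A review}
\label{review}

We begin with the model and the estimates that have been proposed for it. We then describe the results closest to ours and list the tools that we borrow.

\subsection{The model and its estimates}
\label{model}

As in \cite{P}, let
\begin{equation}
\label{system}
dY^{1,\epsilon}_t=\frac{\sigma}{\epsilon}Y^{2,\epsilon}_t\,dt,\qquad
dY^{2,\epsilon}_t=-\frac{1}{\epsilon^2}Y^{2,\epsilon}_t\,dt+\frac{1}{\epsilon}\,dW_t .
\end{equation}
We take $Y^{1,\epsilon}_0=0$ and $Y^{2,\epsilon}_0\sim{\mathcal N}(0,\frac12)$ independent of $W$, so that the fast variable is stationary. The homogenization limit of $Y^{1,\epsilon}$ is $\sigma W$. We observe $Y^{1,\epsilon}$ on $[0,T]$ and write
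\[ n=T/\epsilon^2 . \]
The short paths $T=\epsilon^\alpha$ of \cite{P} correspond to $n=\epsilon^{\alpha-2}$.

The subsampled quadratic variation has $L_2$-error of order $n^{-1/3}$ when the step is of order $\epsilon^2n^{1/3}$ (see \cite{P}, Section 3). To choose this step it is enough to know $\epsilon$ up to a factor of two. The $p$-variation estimates of $\sigma^p$ are
\begin{equation}
\label{pvar}
\hat\sigma^p=\frac{D_p(Y^{1,\epsilon})^p}{c_p\,\epsilon^{p-2}\,T},\qquad
D_p(x)^p=\sup\sum_i|x(t_i)-x(t_{i-1})|^p,
\end{equation}
where the $c_p$ are constants and the supremum is over finite partitions of $[0,T]$. Theorem 3.3 of \cite{P} gives their error as ${\mathcal O}(n^{-1/2})$. Its derivation assumes that adding extremal points to a partition increases the sum. For $p>1$ this can fail: three successive increments $1,-t,1$ give $2+t^p<(2-t)^p$ when $t$ is small. Manikas and Papavasiliou \cite{MP} later used the sum of squared increments between all consecutive extrema, and observed an error of order $\epsilon$ numerically. That sum is not convex in the path, so our bounds do not apply to it.

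The data do contain enough information for the rate $n^{-1/2}$. The quadratic variation of the derivative of $Y^{1,\epsilon}$ reveals $\sigma/\epsilon^2$. Hence $\frac{2\sigma}{T}\int_0^T(Y^{2,\epsilon}_t)^2dt$ can be computed from the data, and it estimates $\sigma$ with relative error at most $\sqrt{2/n}$. Our lower bounds therefore concern a method, and not all estimates.

\subsection{Related results}

For a centered random walk with $n$ steps of unit variance, Lewko and Lewko \cite{LL} proved that $D_2^2/(2n\log\log n)\rightarrow1$ in probability. This already suggests that the normalization of $\hat\sigma^2$ in (\ref{pvar}) is not correct. It leaves open what another normalization, or another functional, could achieve.

Norms that are invariant under reparametrization were studied by Frosini and Landi \cite{FL} in a deterministic setting. An important convex invariant functional is the truncated variation $\sup\sum_i(|x(t_i)-x(t_{i-1})|-a)_+$. {\L}ochowski and Mi{\l}o\'s \cite{LM} showed that, multiplied by $a$, it converges to the quadratic variation of a continuous semimartingale as $a\rightarrow0$. The functional that attains our bound is a dual form of it, and the Brownian estimates in Lemma \ref{Vk} follow ideas of \cite{LM} and \cite{NP}. The use of a Bessel process to measure the error made near an extremum comes from \cite{AGP}.

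The coefficient $\sigma^2$ is also a spectral density at frequency zero. For kernel estimates with a nonnegative spectral window, the best rate is classically $n^{-2/5}$ (see \cite{Parzen, Andrews}). These estimates are nonnegative quadratic forms, and Theorem \ref{thm:main}(ii) extends the barrier to general convex functionals. Finally, logarithmic losses in adaptive estimation go back to Lepskii \cite{Lepski}, and the change of measure in Lemma \ref{tradeoff} is used as in the constrained risk inequality of Brown and Low \cite{BL}. We are not aware of an earlier lower bound for this problem that covers all convex, or all convex invariant, functionals.

\subsection{Gaussian measures and Brownian extrema}

Let $X$ be a centered Gaussian vector in a separable Banach space $\cB$, with Cameron-Martin space $(\cH,\|\cdot\|)$ dense in $\cB$. Let $\xi(y)$, $y\in\cH$, be the associated Gaussian variables, so that $\E\,\xi(y)\xi(z)=\langle y,z\rangle$. We use the following facts (see \cite{Bogachev}, Chapters 3--5).
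\begin{itemize}
\item[(G1)] If $B$ is a bounded operator on $\cH$ and $(e_i)$ is an orthonormal basis, then $BX:=\sum_i\xi(e_i)Be_i$ converges in $L_2(\Omega;\cB)$ and does not depend on the basis. We have $IX=X$, and the law of $BX$ depends only on $BB^*$. If $B$ is invertible, the Cameron-Martin norm of $BX$ is $\|B^{-1}x\|$.
\item[(G2)] A locally Lipschitz function on $\cB$ is almost surely Gateaux differentiable at $X$.
\item[(G3)] If $N$ is a continuous seminorm on $\cB$ with $N\leq L\|\cdot\|$ on $\cH$, then ${\rm Var}\,N(X)\leq L^2$ and $\PP(N(X)>\E N(X)+y)\leq e^{-y^2/(2L^2)}$ for $y>0$.
\end{itemize}
We also need one consequence of L\'evy's theorem on the running maximum and Williams' path decomposition (see \cite{RY, NP}).
\begin{itemize}
\item[(W)] Let $\tau$ be the first time that a Brownian motion $W$ is at distance $a$ below its running maximum, and let $g<\tau$ be the time of that maximum. Then $\tau/a^2$ is distributed like the exit time of $W$ from $(-1,1)$, and $W_g$ is exponential with mean $a$. The process $(W_g-W_{g+t})_{0\leq t\leq\tau-g}$ is a three-dimensional Bessel process, started at $0$ and stopped at $a$.
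\end{itemize}

\section{The convex estimates}
\label{main}

Let $\cB_T=\{x\in C^1[0,T]:x(0)=0\}$, with norm $\|\dot x\|_\infty$. By a {\it convex estimate} we mean a convex function $F:\cB_T\rightarrow\R$ such that $|F(x)|\leq K(1+\|\dot x\|_\infty)^K$ for some $K$. The value of $K$ will play no role. We call $F$ {\it invariant} if $F(x\circ\phi)=F(x)$ for every increasing $C^1$ diffeomorphism $\phi$ of $[0,T]$. Positive multiples of $D_p^p$, $p\geq1$, and of the truncated variation are invariant convex estimates. So is the seminorm
\begin{equation}
\label{defVk}
V_k(x)=\max_{0\leq t_0\leq\dots\leq t_k\leq T}\ \sum_{i=1}^k|x(t_i)-x(t_{i-1})| .
\end{equation}

For $p\geq1$, the relative error of $F$ as an estimate of $\sigma^p$ is
\[
\Err_p(F,\epsilon)=\sup_{1/2\leq\sigma\leq1}\sigma^{-p}\left(\E\left(F(Y^{1,\epsilon})-\sigma^p\right)^2\right)^{1/2}.
\]
Any other range $[\sigma_0/2,\sigma_0]$ reduces to this one by scaling. When $F$ is a seminorm and $p=1$, the relative error is the same for all $\sigma>0$. If the scale separation variable is known to relative accuracy $\delta$, the relevant quantity is
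\[
\Err^\delta_p(F,\epsilon)=\sup_{(1-\delta)\epsilon\leq\epsilon'\leq\epsilon}\Err_p(F,\epsilon').
\]
Here $F$ may be chosen with knowledge of $T$, $\epsilon$ and $\delta$, but not of $\epsilon'$. Unless we say otherwise, $c$, $C$ and $n_0$ denote positive universal constants, which may change from line to line. Our main result is the following.

\begin{theorem}
\label{thm:main}
Consider the system (\ref{system}) with stationary fast variable. Let $n=T/\epsilon^2\geq n_0$, $n^{-1/2}\leq\delta\leq1/2$ and $p\geq1$.
\begin{itemize}
\item[(i)] Every invariant convex estimate $F$ satisfies
\[ \Err_p^\delta(F,\epsilon)\geq c\,\delta^{1/2}n^{-1/4}. \]
For a suitable $k$, a constant multiple of $V_k$ has $\Err_1^\delta\leq C\delta^{1/2}n^{-1/4}$.
\item[(ii)] Every convex estimate $F$ satisfies
\[ \Err_p^\delta(F,\epsilon)\geq c\,\delta^{1/5}n^{-2/5}. \]
The square root of a suitable quadratic form has $\Err_1^\delta\leq C\delta^{1/5}n^{-2/5}$.
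\end{itemize}
\end{theorem}

We first change units. For $\lambda>0$, let $X^\lambda\in\cB_n$ be the integral of the stationary centered Gaussian process with covariance $\frac{1}{2\lambda}e^{-|t|/\lambda}$, and put $X=X^1$. The process $t\mapsto\epsilon^{-1}Y^{1,\epsilon'}_{\epsilon^2t}$ has the law of $\sigma X^\lambda$ with $\lambda=(\epsilon'/\epsilon)^2$. This rescaling preserves convexity and invariance. From now on we regard $F$ as a function on $\cB_n$, evaluated at $\sigma X^\lambda$, and we set
\[ m(\lambda)=\E F(X^\lambda),\qquad s(\lambda)^2={\rm Var}\,F(X^\lambda). \]
In sections \ref{sensitivity}--\ref{lower} we assume that $n\geq4$.

\subsection{Sensitivity to the scale separation variable}
\label{sensitivity}

The derivative $Z$ of $X^\lambda$ solves $\lambda\,dZ+Z\,dt=dW$, with $Z_0\sim{\mathcal N}(0,\frac1{2\lambda})$. Hence the Cameron-Martin space of $X^\lambda$ is $\cH=\{x\in H^2[0,n]:x(0)=0\}$, with norm
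\begin{align*}
\|x\|_\lambda^2&=2\lambda\dot x(0)^2+\int_0^n(\lambda\ddot x+\dot x)^2\\
&=\int_0^n(\dot x^2+\lambda^2\ddot x^2)+\lambda\left(\dot x(0)^2+\dot x(n)^2\right).
\end{align*}
We equip $\cH$ with the norm $\|\cdot\|$ that corresponds to $\lambda=1$. We define a symmetric operator $Q$ on $\cH$, with $0\leq Q\leq I$, by
\[ \langle Qx,x\rangle=q(x):=\int_0^n\ddot x^2+\dot x(0)^2+\dot x(n)^2 . \]

A convex estimate is Lipschitz on every ball, with a constant that grows polynomially in the radius. By (G2), it almost surely has a Gateaux derivative $h$ at $X$. This is a random continuous linear functional on $\cB_n$, its norm has moments of all orders, and
\begin{equation}
\label{subgradient}
F(y)\geq F(X)+h(y-X)\qquad\mbox{for all }y\in\cB_n .
\end{equation}
We set
\[ \mu=\E\,h(X),\qquad \beta=\E\,h(QX). \]
The number $\mu$ measures the sensitivity of the estimate to $\sigma$. If $\Err_p(F,\epsilon)\leq r$, then (\ref{subgradient}) with $y=X/2$ gives
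\begin{equation}
\label{mu}
\mu\geq2\left(\E F(X)-\E F(X/2)\right)\geq2\left(1-r-2^{-p}(1+r)\right)\geq1-3r .
\end{equation}
We will see that $\beta$ measures the sensitivity to $\epsilon$. We start from the standard fact that the expected Hessian of a convex function is nonnegative. In particular, it shows that $\beta\geq0$.

\begin{lemma}
\label{positive}
Let $B$ be a bounded operator on $\cH$, not necessarily symmetric, with $\langle Bx,x\rangle\geq0$ for all $x$. Then $\E\,h(BX)\geq0$.
\end{lemma}
\begin{proof}
Define a bounded operator $H$ on $\cH$ by $\langle Hy,z\rangle=\E[h(y)\xi(z)]$. Gaussian integration by parts gives
\[ \langle Hy,z\rangle=\E\left[F(X)\left(\xi(y)\xi(z)-\langle y,z\rangle\right)\right], \]
so $H$ is symmetric. For a unit vector $y$, the vector $X-\xi(y)y$ is independent of $\xi(y)$. Given this vector, $h(y)$ is a nondecreasing function of $\xi(y)$, by convexity. Hence $\langle Hy,y\rangle\geq0$. By (G1),
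\[ \E\,h(BX)=\sum_i\langle HBe_i,e_i\rangle . \]
The case $B=I$ shows that $H$ has finite trace. So the sum is equal to ${\rm tr}(H^{1/2}BH^{1/2})$, which is nonnegative.
\end{proof}

\begin{lemma}
\label{beta}
If $\lambda\leq\lambda'$, then $X^\lambda$ has the law of $X^{\lambda'}+U$ with $U$ centered, Gaussian and independent of $X^{\lambda'}$. In particular, $m$ is nonincreasing. Moreover,
\begin{align}
m(\lambda)-m(1)&\geq\tfrac12(1-\lambda)\beta&&\mbox{for }\lambda\leq1,\label{betaup}\\
m(1)-m(\lambda)&\leq\tfrac12(\lambda^2-1)\beta&&\mbox{for }\lambda\geq1.\label{betadown}
\end{align}
\end{lemma}
\begin{proof}
Write $\|x\|_\lambda^2=\langle(I+\Delta_\lambda)x,x\rangle$ with $\Delta_\lambda$ symmetric, and let $M_\lambda=(I+\Delta_\lambda)^{-1/2}$. By (G1), $X^\lambda$ has the law of $M_\lambda X$. The norms increase with $\lambda$, so $M_\lambda^2\geq M_{\lambda'}^2$. We can therefore take for $U$ an independent copy of $(M_\lambda^2-M_{\lambda'}^2)^{1/2}X$. Jensen's inequality then gives $m(\lambda)\geq m(\lambda')$.

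Since $(1+t)^{-1/2}\geq1-t/2$ for $t>-1$, we have $M_\lambda-I\geq-\Delta_\lambda/2$. By (\ref{subgradient}) and Lemma \ref{positive},
\[ m(\lambda)-m(1)\geq\E\,h((M_\lambda-I)X)\geq-\tfrac12\E\,h(\Delta_\lambda X). \]
Now $-\Delta_\lambda\geq(1-\lambda)Q$ for $\lambda\leq1$, and $\Delta_\lambda\leq(\lambda^2-1)Q$ for $\lambda\geq1$. Another application of Lemma \ref{positive} gives both inequalities.
\end{proof}

The next lemma shows that $\beta$ controls linear perturbations of the path that act only at small scales. We use the Sobolev norm
\[ \|y\|_*^2=\int_0^n(y^2+\dot y^2+\ddot y^2). \]
The values of $y$ and $\dot y$ at the endpoints are bounded by $C\|y\|_*$, so $\|y\|\leq C\|y\|_*$.

\begin{lemma}
\label{local}
\begin{itemize}
\item[(i)] If a linear map $B:\cH\rightarrow\cH$ satisfies $\|Bx\|_*\leq Kq(x)^{1/2}$ for all $x$, then $B$ is bounded and $\E\,h(BX)\leq CK\beta$.
\item[(ii)] Let $P$ be the orthogonal projection onto a closed subspace of $\cH$ on which $\|y\|_*\leq K\|y\|$. Then $\|Px\|_*\leq CK^2q(x)^{1/2}$ for all $x$.
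\end{itemize}
\end{lemma}
\begin{proof}
Integrating by parts and using $y(0)=0$, we get
\[ \langle x,y\rangle=\int_0^n\ddot x\,(\ddot y-y)+\dot x(0)\dot y(0)+\dot x(n)\left(y(n)+\dot y(n)\right). \]
Thus $|\langle x,y\rangle|\leq Cq(x)^{1/2}\|y\|_*$. In (i), $B$ is bounded because $q(x)\leq\|x\|^2$. Also $\langle Bx,x\rangle\leq CKq(x)$, and we apply Lemma \ref{positive} to $CKQ-B$. In (ii),
\[ \|Px\|_*^2\leq K^2\|Px\|^2=K^2\langle x,Px\rangle\leq CK^2q(x)^{1/2}\|Px\|_* . \qedhere \]
\end{proof}

\subsection{Random time changes}

We now show that, for an invariant estimate, $\beta$ also controls bounded perturbations that depend on the path in an arbitrary way. First we describe these perturbations.

Let $J$ be the integer for which $d=n2^{-J}$ lies in $[1,2)$, and put $t_j=jd$. For $0\leq l\leq J$, let $\cK_l$ be the space of those $y\in\cH$ for which $y$ and $\dot y$ vanish at all multiples of $n2^{-l}$ in $[0,n]$. These spaces decrease with $l$, and $\cK_l$ has codimension $2^{l+1}+1$. Let $P_l$ be the orthogonal projection onto $\cK_l$. Poincar\'e's inequality gives $\|y\|_*\leq Cn2^{-l}\|y\|$ on $\cK_l$, so by Lemma \ref{local}
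\begin{equation}
\label{projection}
\E\,h(P_lX)\leq C(n2^{-l})^2\beta .
\end{equation}

The values $y(t_j)$ and $\dot y(t_j)$, $0<j<2^J$, form a system of coordinates on $\cK_0\ominus\cK_J$. Let $\psi_{j,0},\psi_{j,1}$ be the corresponding basis, so that
\begin{equation}
\label{hermite}
y=\sum_{0<j<2^J}\left(y(t_j)\psi_{j,0}+\dot y(t_j)\psi_{j,1}\right)\qquad\mbox{for }y\in\cK_0\ominus\cK_J .
\end{equation}
A function orthogonal to $\cK_J$ solves $y^{(4)}=\ddot y$ on each cell $[t_{j-1},t_j]$. A solution on a cell is determined by the values of $y$ and $\dot y$ at the two ends, because $\int(\dot y^2+\ddot y^2)=0$ over the cell when these values vanish. It follows that $\psi_{j,0}$ and $\psi_{j,1}$ vanish outside $I_j=[t_{j-1},t_{j+1}]$. On each half of $I_j$ they are combinations of $1$, $t-t_j$ and $e^{\pm(t-t_j)}$, with coefficients that depend only on $d$ and are continuous in $d\in[1,2]$. So these functions and their first two derivatives are bounded by a universal constant.

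\begin{lemma}
\label{timechange}
If $F$ is an invariant convex estimate, then
\[ \E\sum_{0<j<2^J}\left(|h(\psi_{j,0})|+|h(\psi_{j,1})|\right)\leq C\beta . \]
\end{lemma}
\begin{proof}
Fix $i\in\{0,1\}$, and let $\cJ$ be the set of indices $0<j<2^J$ in one residue class modulo $4$. Put $\psi_j=\kappa\psi_{j,i}$, where the universal constant $\kappa>0$ is so small that $|\dot\psi_j|\leq1/2$. It is enough to prove that $\E\sum_{j\in\cJ}|h(\psi_j)|\leq C\beta$.

For signs $\theta=(\theta_j)_{j\in\cJ}$, let
\[ \phi_\theta(t)=t+\sum_{j\in\cJ}\theta_j\psi_j(t). \]
This is an increasing $C^1$ diffeomorphism of $[0,n]$. It maps each $I_j$, $j\in\cJ$, onto itself and is the identity elsewhere. Write $\phi_+$ and $\phi_-$ for the two maps with constant signs, and let
\[ Ax=\tfrac12\left(x\circ\phi_++x\circ\phi_-\right). \]
The operator $A$ is bounded on $\cB_n$. Since $\frac12\leq\dot\phi_\pm\leq\frac32$ and $|\ddot\phi_\pm|\leq C$, the chain rule gives $\|Ax\|_*\leq C\|x\|_*$, and the same bound holds on each $I_j$ separately. Also, $A$ fixes affine functions. On $I_j$ we may therefore subtract from $x$ its tangent line at $t_j$ without changing $(I-A)x$. The $H^2(I_j)$ norm of what remains is at most $C\|\ddot x\|_{L_2(I_j)}$. Summing over $j\in\cJ$, we find that
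\begin{equation}
\label{IminusA}
\|(I-A)x\|_*\leq Cq(x)^{1/2}.
\end{equation}

Next we isolate one small-scale Gaussian coordinate for each $I_j$. Fix a smooth function $\chi$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$, and put
\[ b_j(t)=(t-t_{j-1})\,\chi\left((t-t_j)/d\right),\qquad t\in[0,n],\ j\in\cJ . \]
These functions vanish at $0$ and have disjoint supports, so they are orthogonal elements of $\cH$. They satisfy $\|b_j\|\geq1$ and $\|b_j\|_*\leq C$. Let $P$ be the orthogonal projection onto their span. Lemma \ref{local}(ii) gives $\|Px\|_*\leq Cq(x)^{1/2}$. Together with (\ref{IminusA}), this shows that
\[ I-A(I-P)=(I-A)+AP \]
satisfies the hypothesis of Lemma \ref{local}(i) with a universal $K$. Writing $G=(I-P)X$, we obtain
\begin{equation}
\label{loss}
\E\,h(X-AG)\leq C\beta .
\end{equation}

Now we resample these coordinates. Let $\xi'_j$, $j\in\cJ$, be independent standard Gaussian variables, independent of $X$. Then
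\[ X'=G+\sum_{j\in\cJ}\xi_j'\,\frac{b_j}{\|b_j\|} \]
has the same law as $X$. With the convention $\sgn0=1$, we choose the random signs
\[ \theta_j=\sgn\xi_j'\cdot\sgn h(\psi_j). \]
For $t\in I_j$,
\[ X'(\phi_\theta(t))=G\left(t+\theta_j\psi_j(t)\right)+\frac{\xi'_j}{\|b_j\|}\left(t-t_{j-1}+\theta_j\psi_j(t)\right). \]
Given $X$, the sign $\theta_j$ is symmetric and $\xi'_j\theta_j$ has mean $\sqrt{2/\pi}\,\sgn h(\psi_j)$. Outside the intervals $I_j$, the conditional mean of $X'\circ\phi_\theta$ is $G=AG$. Therefore
\[ \E\left[X'\circ\phi_\theta\,|\,X\right]=AG+\sqrt{\frac2\pi}\sum_{j\in\cJ}\frac{\sgn h(\psi_j)}{\|b_j\|}\,\psi_j . \]
By invariance, $\E F(X'\circ\phi_\theta)=\E F(X')=\E F(X)$. So (\ref{subgradient}) yields
\[ 0\geq\E\,h(X'\circ\phi_\theta-X)=-\E\,h(X-AG)+\sqrt{\frac2\pi}\sum_{j\in\cJ}\frac{\E|h(\psi_j)|}{\|b_j\|}. \]
The result follows from (\ref{loss}) and $\|b_j\|\leq C$.
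\end{proof}

\subsection{The lower bounds}
\label{lower}

An estimate of $\sigma$ has to increase when the path is dilated. We split a dilation into two parts. The first changes the law of the path only slightly, so its effect is limited by the variance. The effect of the second is limited by $\beta$.

\begin{lemma}
\label{tradeoff}
Let $F$ be a convex estimate and $\gamma=2$, or let $F$ be an invariant convex estimate and $\gamma=1/2$. There is a universal constant $C_0$ such that, for all real $1\leq k\leq n$, $0<\lambda\leq1$ and $0<\eta\leq1/16$,
\begin{equation}
\label{master}
\eta\left(\mu-C_0(n/k)^\gamma\beta\right)\leq m(\lambda)-m(1)+s(\lambda)\left(e^{C_0k\eta^2}-1\right)^{1/2}.
\end{equation}
In particular,
\begin{equation}
\label{uncertainty}
\mu\leq\sqrt{C_0k}\;s(1)+C_0(n/k)^\gamma\beta .
\end{equation}
\end{lemma}
\begin{proof}
Choose $l_0\leq J$ with $2^{l_0}\leq k<2^{l_0+1}$. The space $\cK_l$ is the orthogonal sum of $2^l$ subspaces, each consisting of the functions in $\cK_l$ supported in one dyadic interval of length $n2^{-l}$. Passing to $\cK_{l+1}$ imposes two conditions in each interval. So $\cK_l\ominus\cK_{l+1}$ has an orthonormal basis with two elements supported in each such interval. Each of these elements $e$ satisfies
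\begin{equation}
\label{supbound}
\|e\|_\infty^2\leq n2^{-l},\qquad \|\dot e\|_\infty^2\leq\int(\dot e^2+\ddot e^2)=1\leq n2^{-l}.
\end{equation}
Let $(e_\alpha)$ consist of these bases for $l_0\leq l<J$, together with an orthonormal basis of $\cK_{l_0}^\perp$. This is a finite orthonormal basis of $\cK_J^\perp$. Put $\xi_\alpha=\xi(e_\alpha)$.

We attach a threshold $a_\alpha$ to each element. On $\cK_{l_0}^\perp$ we take $a_\alpha=0$. On $\cK_l\ominus\cK_{l+1}$ we take $a_\alpha=1+l-l_0$ if $\gamma=1/2$, and $a_\alpha=\infty$ if $\gamma=2$. Let $\bar\xi_\alpha$ be the point of $[-a_\alpha,a_\alpha]$ nearest to $\xi_\alpha$. Then
\[ X=v+u+P_JX,\qquad v=\sum_\alpha(\xi_\alpha-\bar\xi_\alpha)e_\alpha,\qquad u=\sum_\alpha\bar\xi_\alpha e_\alpha . \]
We claim that
\begin{equation}
\label{hv}
\E\,h(v)\geq\mu-C(n/k)^\gamma\beta .
\end{equation}
If $\gamma=2$, then $X-v=P_{l_0}X$ and the claim follows from (\ref{projection}). If $\gamma=1/2$, then $u\in\cK_0\ominus\cK_J$, and (\ref{supbound}) gives the deterministic bound
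\[ \max\left(\|u\|_\infty,\|\dot u\|_\infty\right)\leq2\sum_{l\geq l_0}(1+l-l_0)(n2^{-l})^{1/2}\leq C(n/k)^{1/2}. \]
By (\ref{hermite}) and Lemma \ref{timechange}, $\E\,h(u)\leq C(n/k)^{1/2}\beta$. By (\ref{projection}), $\E\,h(P_JX)\leq C\beta$. This proves (\ref{hv}).

Next we compare the laws of $X+\eta v$ and $X$. Adding $\eta v$ leaves $P_JX$ unchanged and acts on each coordinate $\xi_\alpha$ separately. A coordinate with threshold $a$ is sent to
\[ y=\xi+\eta(|\xi|-a)_+\,\sgn\xi . \]
The density $z_a$ of $y$ with respect to the standard Gaussian law is $1$ for $|y|<a$. For $|y|>a$ it is $(1+\eta)^{-1}e^{(y^2-\xi^2)/2}$, where $\xi$ is the preimage of $y$. Since $|y|/(1+\eta)\leq|\xi|\leq|y|$, we have $|\log z_a(y)|\leq\eta(1+y^2)$. As $\eta\leq1/16$, it follows that for a standard Gaussian $\xi$,
\[ \E(z_a(\xi)-1)^2\leq\eta^2\,\E\left[(1+\xi^2)^2e^{(1+\xi^2)/8}{\bf 1}_{\{|\xi|>a\}}\right]\leq C\eta^2e^{-a^2/4}. \]
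Moreover,
\[ \sum_\alpha e^{-a_\alpha^2/4}\leq2^{l_0+1}+1+\sum_{l\geq l_0}2^{l+1}e^{-(1+l-l_0)^2/4}\leq Ck. \]
So the law of $X+\eta v$ has density $\Pi=\prod_\alpha z_{a_\alpha}(\xi_\alpha)$ with respect to that of $X$, and by independence ${\rm Var}\,\Pi\leq e^{Ck\eta^2}-1$.

Let $U$ be as in Lemma \ref{beta}, so that $X+U$ has the law of $X^\lambda$. By (\ref{subgradient}), Jensen's inequality and the Cauchy-Schwarz inequality,
\begin{align*}
m(1)+\eta\,\E\,h(v)&\leq\E F(X+\eta v)\leq\E F(X+\eta v+U)\\
&=\E\left[\Pi\,F(X+U)\right]\leq m(\lambda)+s(\lambda)({\rm Var}\,\Pi)^{1/2}.
\end{align*}
Together with (\ref{hv}), this gives (\ref{master}). To get (\ref{uncertainty}), take $\lambda=1$, divide by $\eta$ and let $\eta\rightarrow0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Let $r=\Err_p^\delta(F,\epsilon)$. We may assume that $r\leq1/6$. Then $\mu\geq1/2$ by (\ref{mu}), and $s(1)\leq r$. For $\lambda=(1-\delta)^2$ we have $m(\lambda)-m(1)\leq2r$ and $1-\lambda\geq\delta$. So (\ref{betaup}) gives $\beta\leq4r/\delta$, and (\ref{uncertainty}) becomes
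\[ \tfrac12\leq Cr\left(k^{1/2}+\delta^{-1}(n/k)^\gamma\right). \]
For $\gamma=1/2$ we choose $k=n^{1/2}\delta^{-1}$, and for $\gamma=2$ we choose $k=n^{4/5}\delta^{-2/5}$. Both values lie in $[1,n]$, because $\delta\geq n^{-1/2}$. In both cases the two terms are equal, so $r\geq ck^{-1/2}$, as claimed.
\end{proof}

\subsection{The $k$-increment estimates}

We now show that the lower bounds are attained. We normalize (\ref{defVk}) by setting
\[ N_k(x)=\frac{V_k(x)}{2\sqrt{kT}} . \]
In the rescaled units this reads $N_k=V_k/(2\sqrt{kn})$ on $[0,n]$. The definition makes sense for every continuous path, and we write $X^0=W$.

\begin{lemma}
\label{Vk}
For every integer $k\geq1$ and all $n>0$ and $\lambda\geq0$,
\[ 1-Ck^{-1/2}-C(\lambda k/n)^{1/2}\leq\E N_k(X^\lambda)\leq1 . \]
Also, ${\rm Var}\,N_k(X^\lambda)\leq1/(4k)$ and $\PP(N_k(X^\lambda)>1+y)\leq e^{-2ky^2}$ for $y>0$.
\end{lemma}
\begin{proof}
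Put $a=\sqrt{n/k}$ and
\[ \tilde X_t=\int_0^\infty e^{-r}\,W_{t+\lambda r}\,dr . \]
For $\lambda>0$, the derivative of $\tilde X$ is $\lambda^{-1}\int_t^\infty e^{-(r-t)/\lambda}dW_r$, which has covariance $\frac1{2\lambda}e^{-|t|/\lambda}$. So $\tilde X-\tilde X_0$ has the law of $X^\lambda$, and we may work with $V_k(\tilde X)$.

For the upper bound, we reflect $W$ in $[-a/2,a/2]$. This gives $W=R+\ell$, where $|R|\leq a/2$ and $\ell$ is a continuous process of bounded variation, which increases only when $R=a/2$ and decreases only when $R=-a/2$. By It\^o's formula, $\E R_n^2=n-a\,\E D_1(\ell)$. Hence
\[ \E V_k(W)\leq ka+\E D_1(\ell)\leq ka+n/a=2\sqrt{kn}. \]
Since $V_k$ is convex and $\tilde X$ is an average of time shifts of $W$, the same bound holds for $\E V_k(\tilde X)$.

For the lower bound, let $\tau_0=0$. For odd $i$, let $\tau_i$ be the first time after $\tau_{i-1}$ at which $W$ is $a$ below its maximum since $\tau_{i-1}$, and let $g_i$ be the time of that maximum. For even $i$, do the same with $-W$. Put $S_i=|W_{g_i}-W_{\tau_{i-1}}|$. By the strong Markov property and (W), the differences $\tau_i-\tau_{i-1}$ are i.i.d.\ with mean $a^2$ and fourth moment $Ca^8$, and $S_i$ is exponential with mean $a$. For $i\geq2$ we have $|W_{g_i}-W_{g_{i-1}}|=a+S_i$. Using the points $g_i$ in (\ref{defVk}), we get
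\begin{equation}
\label{testpoints}
V_k(\tilde X)\geq\sum_{i=2}^k(a+S_i){\bf 1}_{\{\tau_i\leq n\}}-2\sum_{i=1}^k|\tilde X_{g_i}-W_{g_i}| .
\end{equation}
Since $n=ka^2$, the fourth moment bound gives $\PP(\tau_i>n)\leq Ck^2/(k-i)^4$ for $i<k$. By the Cauchy-Schwarz inequality,
\[ \sum_{i=2}^k\E\left[(a+S_i){\bf 1}_{\{\tau_i>n\}}\right]\leq Ca\Big(1+\sum_{j\geq1}\min(1,k/j^2)\Big)\leq Ca\sqrt k . \]
Next, for $t>0$,
\[ |W_{g_i+t}-W_{g_i}|\leq\sup_{r\leq\min(t,\tau_i-g_i)}|W_{g_i+r}-W_{g_i}|+\sup_{r\leq t}|W_{\tau_i+r}-W_{\tau_i}| . \]
The first term is at most the supremum of a three-dimensional Bessel process on $[0,t]$, by (W). The second is the supremum of the modulus of a Brownian motion on $[0,t]$. Both have mean at most $C\sqrt t$, and so $\E|\tilde X_{g_i}-W_{g_i}|\leq C\sqrt\lambda$. Taking expectations in (\ref{testpoints}), we obtain
\[ \E V_k(\tilde X)\geq2a(k-1)-Ca\sqrt k-Ck\sqrt\lambda . \]
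Dividing by $2\sqrt{kn}=2ak$ gives the lower bound.

Finally, $V_k(x)\leq\int_0^n|\dot x|\leq\sqrt n\,\|x\|_\lambda$, where $\|x\|_0^2=\int_0^n\dot x^2$. The last two claims follow from (G3) with $L=1/(2\sqrt k)$.
\end{proof}

In particular, the lemma shows that
\begin{equation}
\label{Nkerror}
\Err_1(N_k,\epsilon)\leq C\left(k^{-1/2}+(k/n)^{1/2}\right).
\end{equation}
This is of order $n^{-1/4}$ when $k$ is of order $\sqrt n$. To benefit from a small $\delta$, we also adjust the normalizing constant.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Here we rescale with $(1-\delta)\epsilon$ in place of $\epsilon$. The time horizon becomes some $n'\in[n,4n]$, and the values of $\lambda$ to be considered are $1\leq\lambda\leq(1-\delta)^{-2}$. They satisfy $\lambda\leq4$ and $\lambda^2-1\leq30\delta$.

Suppose that a continuous seminorm $N$ satisfies
\begin{equation}
\label{flat}
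1-\zeta\leq m(\lambda)\leq1\quad\mbox{and}\quad s(\lambda)\leq k^{-1/2}\qquad\mbox{for }\tfrac12\leq\lambda\leq4,
\end{equation}
with $\zeta\leq1/2$. Then (\ref{betaup}) with $\lambda=1/2$ gives $\beta\leq4\zeta$. By (\ref{betadown}) and the monotonicity of $m$, we get $0\leq m(1)-m(\lambda)\leq60\delta\zeta$ for the values of $\lambda$ under consideration. Hence
\begin{equation}
\label{calibrated}
\Err_1^\delta\left(N/m(1),\epsilon\right)\leq2k^{-1/2}+120\,\delta\zeta .
\end{equation}

By Lemma \ref{Vk}, $N_k$ satisfies (\ref{flat}) with $\zeta=C(k^{-1/2}+(k/n)^{1/2})$. We take $k=\lceil c_1n^{1/2}\delta^{-1}\rceil$, so that $c_1\sqrt n\leq k\leq c_1n+1$. If $c_1$ is a small universal constant and $n$ is large, then $\zeta\leq1/2$, and (\ref{calibrated}) proves (i).

For (ii), we cut $[0,n']$ into $k$ intervals of length $L=n'/k$. Let $\varphi_j(t)=\sqrt{2/L}\,\sin(\pi t/L)$ on the $j$-th interval and $\varphi_j=0$ elsewhere, and set
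\[ N(x)^2=\frac1k\sum_{j=1}^k\Big(\int\varphi_j\,\dot x\Big)^2 . \]
Bessel's inequality gives $N(x)\leq k^{-1/2}\|x\|_\lambda$, so $s(\lambda)\leq k^{-1/2}$ by (G3). In terms of the Fourier transform $\hat\varphi_1$,
\[ \E N(X^\lambda)^2=\frac1{2\pi}\int_\R\frac{|\hat\varphi_1(\omega)|^2}{1+\lambda^2\omega^2}\,d\omega . \]
This lies between $1-\lambda^2\int\dot\varphi_1^2=1-\lambda^2\pi^2/L^2$ and $1$. Therefore
\[ 1\geq m(\lambda)\geq m(\lambda)^2\geq1-\lambda^2\pi^2/L^2-1/k, \]
and (\ref{flat}) holds with $\zeta=C(k^{-1}+(k/n)^2)$. We take $k=\lceil c_1n^{4/5}\delta^{-2/5}\rceil$ and conclude as before.
\end{proof}

The bound (\ref{Nkerror}) is not special to the Ornstein-Uhlenbeck model. In fact, invariance makes it easy to transfer to other systems.

\begin{theorem}
\label{thm:torus}
Let $\mathcal L$ be the generator of a uniformly elliptic diffusion on a torus, with smooth coefficients, and let $y^\epsilon$ have generator $\epsilon^{-2}{\mathcal L}$ and any initial law. Let $dx^\epsilon_t=\epsilon^{-1}f(y^\epsilon_t)dt$, where $f$ is smooth, not identically zero, and centered under the invariant measure. Let $\sigma W$ be the homogenization limit of $x^\epsilon-x^\epsilon_0$. Then, for all $k\geq1$ and $n=T/\epsilon^2\geq1$,
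\[ \left(\E\left(N_k(x^\epsilon)-\sigma\right)^2\right)^{1/2}\leq C\left(k^{-1/2}+(k/n)^{1/2}\right), \]
where $C$ depends only on $\mathcal L$ and $f$.
\end{theorem}
\begin{proof}
In this proof, constants may depend on $\mathcal L$ and $f$. Let $\Phi$ be a smooth solution of $-{\mathcal L}\Phi=f$. It\^o's formula gives
\[ x^\epsilon_t-x^\epsilon_0=M_t-\epsilon\left(\Phi(y^\epsilon_t)-\Phi(y^\epsilon_0)\right), \]
where $M$ is a continuous martingale. Its bracket is $\int_0^t\Gamma(y^\epsilon_r)dr$, for a smooth function $\Gamma$ whose invariant mean is $\sigma^2>0$. Since $\Phi$ is bounded,
\[ |N_k(x^\epsilon)-N_k(M)|\leq C(k/n)^{1/2}. \]
The variable $\Theta=\langle M\rangle_T/(\sigma^2T)$ is bounded by a constant $K$. The same Poisson equation argument, applied to $\Gamma-\sigma^2$, gives $\E(\Theta-1)^2\leq C/n$.

By the Dambis-Dubins-Schwarz theorem, $M/(\sigma\sqrt T)$ is a continuous nondecreasing time change of a Brownian motion $B$ on $[0,\Theta]$. Such a time change does not affect $V_k$. Thus $N_k(M)=\sigma\Psi(\Theta)$, where $\Psi(t)=V_k(B|_{[0,t]})/(2\sqrt k)$. The function $\Psi$ is nondecreasing, and Lemma \ref{Vk} with $\lambda=0$ gives $\E(\Psi(t)-\sqrt t)^2\leq Ct/k$.

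On the event $|\Theta-1|\leq k^{-1/2}$, we bound $|\Psi(\Theta)-1|$ by the larger of the two values $|\Psi(1\pm k^{-1/2})-1|$. Each of them has $L_2$ norm at most $Ck^{-1/2}$. The complement of this event has probability at most $Ck/n$, and there we use $|\Psi(\Theta)-1|\leq1+\sqrt K+|\Psi(K)-\sqrt K|$. Adding these contributions completes the proof.
\end{proof}

\subsection{Doing without the scale separation variable $\epsilon$}

So far, the choice of $k$ has used the order of magnitude of $\epsilon$. The aim in \cite{P} was to avoid such a choice. We can come close to this by taking a further supremum, over $k$. Given an integer $n_*\geq3$, which serves as a crude upper bound for $n$, we define the invariant seminorm
\[ N^*(x)=\max_{1\leq k\leq n_*}\left(1-\sqrt{\frac{\log n_*}{k}}\right)_+N_k(x). \]
It loses a logarithmic factor, and the next theorem shows that this loss cannot be avoided.

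\begin{theorem}
\label{thm:adaptive}
Consider the system (\ref{system}) with stationary fast variable. Fix $T$ and $p\geq1$, and write $n=T/\epsilon^2$.
\begin{itemize}
\item[(i)] For every $\epsilon$ with $1\leq n\leq n_*$,
\[ \Err_1(N^*,\epsilon)\leq C\left(\frac{\log n_*}{n}\right)^{1/4}. \]
\item[(ii)] Let $n\geq n_0$ and $0<\rho\leq n^{-1/2}$. If an invariant convex estimate $F$ satisfies $\Err_p(F,\epsilon')\leq\rho$ for some $\epsilon'\leq\epsilon/2$, then
\[ \Err_p(F,\epsilon)\geq c\,\min\left\{1,\left(\frac{\log(1/\rho)}{n}\right)^{1/4}\right\}. \]
\item[(iii)] Every fixed invariant convex estimate $F$ has $\liminf_{\epsilon\rightarrow0}\Err_p(F,\epsilon)>0$.
\end{itemize}
\end{theorem}

To compare (i) and (ii), take $\rho=n_*^{-1/6}$. For large $n_*$, this is a weaker accuracy than $N^*$ achieves at $n=n_*$. Every invariant convex estimate with that accuracy at $n_*$ has error at least $c\min\{1,(\log n_*/n)^{1/4}\}$ for all $n_0\leq n\leq n_*^{1/3}$.

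\begin{proof}
(i) We evaluate all seminorms at $X$ and put $w_k=(\log n_*/k)^{1/2}$. We have
\[ (1-w_k)_+N_k-1\leq(N_k-1-w_k)_+ . \]
The tail bound of Lemma \ref{Vk} then gives
\[ \E(N^*-1)_+^2\leq\sum_{k\leq n_*}\int_0^\infty2y\,e^{-2k(w_k+y)^2}dy\leq\sum_{k\leq n_*}\frac{1}{2kn_*^2}\leq\frac1{n_*}\leq\frac1n . \]
In the other direction, $1-N^*\leq w_k+|N_k-1|$ for every $k\leq n_*$. We choose $k=\lceil(n\log n_*)^{1/2}\rceil\leq n_*$ and apply (\ref{Nkerror}).

(ii) Let $\Lambda=\log(1/\rho)$ and $r=c_2\min\{1,(\Lambda/n)^{1/4}\}$. We will choose the universal constant $c_2$ small, and then $n_0$ large. For large $n_0$ we have $\Lambda\geq1$ and
\begin{equation}
\label{rrho}
r\geq c_2n^{-1/4}\geq c_2\sqrt\rho\geq\rho .
\end{equation}
Suppose that $\Err_p(F,\epsilon)\leq r$, and let $\lambda=(\epsilon'/\epsilon)^2\leq1/4$. Then $s(\lambda)\leq\rho$ and $m(\lambda)-m(1)\leq2r$. By (\ref{betaup}), $\beta\leq6r$. For small $c_2$, (\ref{mu}) gives $\mu\geq3/4$. We apply (\ref{master}) with
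\[ \gamma=\tfrac12,\qquad k=(24C_0)^2nr^2,\qquad\eta=8r . \]
We have $k\leq n$ and $\eta\leq1/16$ if $c_2$ is small, and $k\geq1$ if $n_0$ is large. With these choices $C_0(n/k)^{1/2}\beta\leq1/4$, so the left side of (\ref{master}) is at least $4r$. Thus, for a universal constant $C_1$,
\[ 2r\leq\rho\,e^{C_1nr^4}\leq\rho\,e^{C_1c_2^4\Lambda}\leq\rho^{3/4}, \]
provided that $C_1c_2^4\leq1/4$. By (\ref{rrho}), this forces $2c_2\leq\rho^{1/4}\leq n^{-1/8}$, which is false for large $n_0$.

(iii) Suppose that the lower limit is zero. Then, for every $\epsilon$ with $n\geq n_0$, the hypothesis of (ii) holds with $\rho=e^{-n}$. So $\Err_p(F,\epsilon)\geq c$ for all small $\epsilon$, which is a contradiction.
\end{proof}

We finish by returning to the estimate $\hat\sigma^2$ of (\ref{pvar}). Its square root is an invariant seminorm that does not involve $\epsilon$, and its relative error depends on $T$ and $\epsilon$ only through $n$. By Theorem \ref{thm:adaptive}(iii), this error stays away from zero as $n\rightarrow\infty$. Since $|x^2-1|\geq|x-1|$ for $x\geq0$, it follows that $\hat\sigma^2$ is not $L_2$-consistent at any scale $T=\epsilon^\alpha$ with $\alpha<2$, whatever constant is used to normalize it.

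In \cite{P}, the computation is made with the fast variable pinned to zero at both ends. This does not change the conclusion. In our units, pinning subtracts
\[ \frac{\dot X_0\sinh(n-t)+\dot X_n\sinh t}{\sinh n} \]
from $\dot X_t$. It therefore changes $D_2(X)/\sqrt n$ by at most $(|\dot X_0|+|\dot X_n|)/\sqrt n$, which tends to zero in $L_2$.

For $p<2$, the normalization in (\ref{pvar}) uses the exact value of $\epsilon$, and our results do not exclude the rate $n^{-1/2}$ in that case. Theorem \ref{thm:main} shows that the worst-case error loses this rate once the relative uncertainty in $\epsilon$ is of larger order than $n^{-1/2}$, and that no other convex estimate restores it. When $\epsilon$ is known only up to a factor of two, an estimate that improves on $n^{-1/4}$ must either use the time parametrization or lie outside the class of convex estimates. One that improves on $n^{-2/5}$ must lie outside that class.

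\end{document}
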